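# Exact Minimax Optimality of Discounted Shiryaev-Roberts and CUSUM Procedures under a Local False Alarm Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quickest change detection is studied when the conditional probability of a false alarm is bounded in every window of a given length. For a known change in the drift of a Brownian motion, the min-max problems of Pollak and Lorden are solved in closed form under this constraint, among randomized tests and for every window and level. The optimum tests are a discounted Shiryaev-Roberts procedure with quasi-stationary start and a discounted CUSUM. Their classical versions are never optimum in this model. Both problems are also solved exactly for i.i.d. observations in discrete time, for any two known laws that have a likelihood ratio.

**Keywords:** Brownian motion; CUSUM; Local false alarm probability; Minimax optimality; Shiryaev-Roberts procedure.

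## 1. INTRODUCTION

We observe the process
$$d\xi_t=\sqrt2\,\mathbf 1_{\{t\ge\tau\}}dt+dw_t,\qquad \xi_0=0,\tag{1.1}$$
where $\{w_t\}$ is a Wiener process and $\tau$ is an unknown change-time. Any other known nonzero drift reduces to $\sqrt2$ by scaling. We write $\mathsf P_t,\mathsf E_t$ when $\tau=t$, and $\mathsf P_\infty,\mathsf E_\infty$ when there is no change. Let $\mathscr F_t$ be generated by the observations up to time $t$ and an independent uniform variable $U$, which allows randomization. A test is an $\{\mathscr F_t\}$-stopping time $T$ with values in $(0,\infty]$. The delay measures of Pollak (1985) and Lorden (1971) are
$$J_{\rm P}(T)=\sup_{t\ge0}\mathsf E_t[T-t\mid T>t],\qquad J_{\rm L}(T)=\sup_{t\ge0}\operatorname{ess\,sup}\mathsf E_t[(T-t)^+\mid\mathscr F_t].\tag{1.2}$$

Banerjee and Moustakides (2016) start from the problem of Shiryaev (1963), in which $\tau$ has an atom $r\lambda$ at zero and is otherwise exponential with rate $\lambda$. They treat $(r,\lambda)$ as unknown. The worst-case false alarm probability is then usually one, so they replace it by the mean constraint $\mathsf E_\infty[T]\ge\gamma$.

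A mean, however, says little about the chance of a false alarm during a given period. We keep a probability in the constraint and make it local, following Tartakovsky (2008). For a window $m>0$ and a level $\alpha\in(0,1)$ we require
$$\mathsf P_\infty(T\le t+m\mid T>t)\le\alpha\quad\text{for all }t\ge0.\tag{1.3}$$
Our goal is to minimize $J_{\rm P}$ and $J_{\rm L}$ exactly under (1.3).

Define $\gamma$ and $h$ by $1-\alpha=e^{-m/\gamma}$ and $h=1/\gamma$. Constraint (1.3) is implied by the hazard rate bound
$$\mathsf P_\infty(T>t+s)\ge e^{-hs}\,\mathsf P_\infty(T>t)\quad\text{for all }s,t\ge0.\tag{1.4}$$
In turn, (1.3) gives $\mathsf P_\infty(T>t)\ge(1-\alpha)e^{-ht}$, and hence
$$\int_0^\infty e^{ht}\,\mathsf P_\infty(T>t)\,dt=\infty.\tag{1.5}$$
Our tests will satisfy (1.4) and be optimum among all tests that satisfy (1.5). They are therefore optimum under every constraint between the two. One such constraint is $\mathsf P_\infty(T>t)\ge e^{-ht}$ for all $t$. It says that, under every prior, the false alarm probability is at most that of an independent exponential clock with mean $\gamma$.

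Let $u_t=\sqrt2\,\xi_t-t$, so that $d\mathsf P_s/d\mathsf P_\infty=e^{u_t-u_s}$ on $\mathscr F_t$ for $s\le t$. Put $\bar u_t=u_t-ht$. The *discounted* Shiryaev-Roberts and CUSUM statistics are
$$R_t=e^{\bar u_t}\Big\{R_0+\int_0^te^{-\bar u_s}ds\Big\},\qquad y_t=\bar u_t+\zeta_t,\quad\text{where }\zeta_t=-\min_{s\le t}\bar u_s.\tag{1.6}$$
By Itô's formula, $dR_t=(1-hR_t)dt+\sqrt2R_t\,d\xi_t$. For a test $T$ and a horizon $N<\infty$, write $\sigma=T\wedge N$ and
$$Z_N=\mathsf E_\infty\!\int_0^\sigma e^{ht}dt,\qquad K_N=\mathsf E_\infty\!\int_0^\sigma e^{ht}d\zeta_t,\qquad D_N=\int_0^Ne^{ht}\,\mathsf E_t[(T-t)^+]dt.$$
The first two quantities are finite, and (1.5) means that $Z_N\to\infty$. The next lemma relates the two statistics to the two delay measures.

**Lemma 1.1.** *Let $R_0=0$. For every test $T$,*
$$\mathsf E_\infty\!\int_0^\sigma e^{ht}R_t\,dt\le D_N\le J_{\rm P}(T)Z_N,\tag{1.7}$$
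$$Z_N\le \mathsf E_\infty\!\int_0^\sigma e^{ht+y_t}dt\le J_{\rm L}(T)(1+K_N).\tag{1.8}$$

*Proof.* See the Appendix. ∎

### 1.1. Saddle-Point Problem

For $r\ge0$ and $r\lambda\le1$, let
$$\mathscr D(T,r,\lambda)=\liminf_{N\to\infty}\frac{r\mathsf E_0[T]+(1-r\lambda)\int_0^Ne^{-\lambda t}\mathsf E_t[(T-t)^+]dt}{r+(1-r\lambda)\int_0^Ne^{-\lambda t}\mathsf P_\infty(T>t)dt}.$$
For $\lambda\ge0$ this is the measure of Banerjee and Moustakides, who seek a saddle point at $\lambda=0$. It also makes sense for $\lambda<0$, and it never exceeds $J_{\rm P}(T)$.

Under the local constraint the least favorable rate is negative. We will find a test $T_{\rm P}$ such that
$$\mathscr D(T,0,-h)\ \ge\ \mathscr D(T_{\rm P},0,-h)\ =\ \mathscr D(T_{\rm P},r,\lambda)\tag{1.9}$$
for all $(r,\lambda)$ and all $T$ satisfying (1.5). The improper prior $e^{ht}dt$ grows exactly as fast as the constraint allows the survival probability to decay. This is the origin of the discount in (1.6).

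## 2. MAIN RESULTS

We first specify the two tests. Let
$$Q(x)=(\gamma/x)^{h}e^{h-1/x},\qquad0<x\le\gamma.$$
Since $x^2Q'=(1-hx)Q$, $Q(0+)=0$ and $Q(\gamma)=1$, this is a distribution function. For Pollak's measure we propose
$$T_{\rm P}=\inf\{t:R_t\ge\gamma\},\qquad R_0\sim Q.\tag{2.1}$$
Its delay will be the mean of $Q$, namely
$$d_{\rm P}=\int_0^\gamma x\,dQ(x)=\int_1^\infty\frac{z-1}{z^2}\big(ze^{1-z}\big)^{1/\gamma}dz.\tag{2.2}$$

**Lemma 2.1.** *Under $\mathsf P_\infty$, $T_{\rm P}$ is exponential with mean $\gamma$. Moreover, $\mathsf E_t[T_{\rm P}-t\mid T_{\rm P}>t]=d_{\rm P}$ for every $t\ge0$.*

*Proof.* See the Appendix. ∎

For Lorden's measure we propose a nonrandomized test:
$$T_{\rm L}=\inf\{t:y_t\ge b\},\qquad b=\frac{\log\gamma}{1-1/\gamma},\qquad d_{\rm L}=\frac{\log\gamma-1+1/\gamma}{(1-1/\gamma)^2}.\tag{2.3}$$
When $\gamma=1$ we take the limits $b=1$ and $d_{\rm L}=1/2$.

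**Lemma 2.2.** *The test $T_{\rm L}$ satisfies (1.4), and $J_{\rm L}(T_{\rm L})=d_{\rm L}$.*

*Proof.* See the Appendix. ∎

### 2.1. Optimality of the Proposed Tests

The lower bounds use two auxiliary functions. For $0<x\le\gamma$, set
$$\omega(x)=\frac{\int_0^xQ(z)dz}{x^2Q(x)},\qquad g(x)=\int_x^\gamma\omega(z)dz,\qquad v(x)=\int_x^\gamma g(z)dz,\tag{2.4}$$
and let $v=0$ on $(\gamma,\infty)$. L'Hôpital's rule gives $\omega(0+)=1$, so all three functions extend continuously to $0$. From $(x^2Q\omega)'=Q$ we obtain
$$x^2\omega'+\{1+(2-h)x\}\omega=1.\tag{2.5}$$
Next, with $a=1-h$, set
$$\psi_a(x)=\int_0^x(x-z)e^{az}dz,\qquad V(y)=e^y\,\psi_a\big((b-y)^+\big).\tag{2.6}$$
The function $v$ is positive on $[0,\gamma)$, and $V$ is positive on $[0,b)$.

**Lemma 2.3.** *Let $R_0=0$. For every test $T$ and every $N$,*
$$\mathsf E_\infty[e^{h\sigma}v(R_\sigma)]+d_{\rm P}Z_N\le v(0)+D_N,\tag{2.7}$$
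$$\mathsf E_\infty[e^{h\sigma}V(y_\sigma)]+d_{\rm L}K_N\le V(0)+J_{\rm L}(T)(1+K_N).\tag{2.8}$$

*Proof.* On $[0,\infty)$ both $v$ and $V$ are $C^1$ with bounded support, and their second derivatives are bounded and piecewise continuous. Thus Itô's formula applies and the stochastic integrals have mean zero.

By (2.5), the function $x^2v''+(1-hx)v'+hv-x$ has derivative zero on $(0,\gamma)$. Its limit at $\gamma$ is $\int_0^\gamma Q(z)dz-\gamma=-d_{\rm P}$. Therefore
$$\mathsf E_\infty[e^{h\sigma}v(R_\sigma)]=v(0)+\mathsf E_\infty\!\int_0^\sigma e^{ht}(R_t-d_{\rm P})\mathbf 1_{\{R_t<\gamma\}}dt.$$
Since $d_{\rm P}<\gamma$, removing the indicator can only increase the right side. Now (1.7) gives (2.7).

Because $\psi_a''-a\psi_a'=1$, we have $V''-(1+h)V'+hV=e^y$ on $(0,b)$. Using $e^{ab}=1/h$,
$$V'(0)=\psi_a(b)-\psi_a'(b)=\frac{he^{ab}-h-ab}{a^2}=-d_{\rm L}.$$
For $a=0$ the value is $-1/2=-d_{\rm L}$ as well. Under $\mathsf P_\infty$ we have $dy_t=-(1+h)dt+\sqrt2\,dw_t+d\zeta_t$, and $\zeta_t$ increases only when $y_t=0$. Hence
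$$\mathsf E_\infty[e^{h\sigma}V(y_\sigma)]=V(0)+\mathsf E_\infty\!\int_0^\sigma e^{ht+y_t}\mathbf 1_{\{y_t<b\}}dt-d_{\rm L}K_N,$$
and (1.8) gives (2.8). ∎

**Theorem 2.1.** *In model (1.1), for every $\gamma>0$, each test that satisfies (1.5) obeys*
$$J_{\rm P}(T)\ge J_{\rm P}(T_{\rm P})=d_{\rm P},\qquad J_{\rm L}(T)\ge J_{\rm L}(T_{\rm L})=d_{\rm L},$$
*as well as (1.9). In particular, for every $m>0$ and $\alpha\in(0,1)$, the tests $T_{\rm P}$ and $T_{\rm L}$ are exactly min-max optimum under (1.3).*

*Proof.* Divide (2.7) by $Z_N$ and let $N\to\infty$. This gives
$$J_{\rm P}(T)\ge\mathscr D(T,0,-h)=\liminf_N D_N/Z_N\ge d_{\rm P}.$$
For Lorden's measure we may assume $J_{\rm L}(T)<\infty$. Then (1.8) forces $K_N\to\infty$, and dividing (2.8) by $K_N$ gives $J_{\rm L}(T)\ge d_{\rm L}$. Lemmas 2.1 and 2.2 give the equalities and show that both tests satisfy (1.4). ∎

The bound also has a finite-horizon form. If we know only that $\mathsf P_\infty(T>t)\ge e^{-ht}$ on $[0,N]$, then (2.7) gives $\sup_{t\le N}\mathsf E_t[T-t\mid T>t]\ge d_{\rm P}-v(0)/N$.

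We next show that the discount cannot be omitted. The classical statistics are those in (1.6) with $u_t$ in place of $\bar u_t$. The Shiryaev-Roberts-Pollak (SRP) test starts the first of them from its quasi-stationary distribution below the threshold. That distribution exists for every threshold and has a positive density. The resulting test has an exponential false alarm time and a constant conditional delay (Burnaev et al., 2009; Polunchenko, 2018).

**Theorem 2.2.** *In model (1.1), the following hold for every $\gamma>0$.*

*(a) The SRP test with mean false alarm period $\gamma$ has the same $\mathsf P_\infty$-law as $T_{\rm P}$, and a strictly larger conditional delay at every change-time.*

*(b) Every classical CUSUM test that satisfies (1.5) has $J_{\rm L}>d_{\rm L}$.*

*Proof.* See the Appendix. ∎

By (a), the SRP test is inadmissible at every threshold, whichever functional of the false alarm distribution is constrained. This includes the usual mean constraint.

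### 2.2. Discrete Time

Let $X_1,X_2,\dots$ be independent. Under $\mathsf P_k$ the first $k$ have law $\mu_\infty$ and the rest have law $\mu_0$. Both laws are known. We assume only $\mu_0\ll\mu_\infty$, and put $\ell_n=(d\mu_0/d\mu_\infty)(X_n)$. Tests satisfy $T\ge1$ and may be randomized.

Fix $\beta\in(0,1]$ and, in (1.2), charge $C(n)=\sum_{j=0}^{n-1}\beta^j$ for a delay of $n$. The choice $\beta=1$ gives the usual delay. For $\beta<1$, minimizing this cost is the same as maximizing the probability of detection within an independent geometric window.

For an integer window $m$, put $\rho=(1-\alpha)^{1/m}$. Constraint (1.3) holds when $\mathsf P_\infty(T>n)=\rho^n$, and it implies
$$\sum_{n\ge0}\rho^{-n}\mathsf P_\infty(T>n)=\infty.\tag{2.9}$$

We treat both measures together and write $J$ for either one. Let
$$H(s)=1+s\ \ \text{for }J_{\rm P},\qquad H(s)=\max(1,s)\ \ \text{for }J_{\rm L},\qquad c(s)=H(s)-s.$$
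The discounted statistic is
$$S_n=\kappa\,\ell_nH(S_{n-1}),\qquad\kappa=\beta\rho<1.\tag{2.10}$$
For a distribution function $F$ on $[0,\infty)$, let $\mathcal KF$ be the $\mathsf P_\infty$-distribution function of $S_1$ when $S_0\sim F$. Define
$$\Phi F=\min\{1,\rho^{-1}\mathcal KF\}.$$
Thus $\Phi$ makes one step, removes the top fraction $1-\rho$, and renormalizes. Let $F_0\equiv1$ and $F_{j+1}=\Phi F_j$.

**Lemma 2.4.** *If $F\le G+\varepsilon$ with $\varepsilon\ge0$, then $\Phi F\le\Phi G+\varepsilon/\rho$. The sequence $F_j$ decreases to a distribution function $F_*$, which is the largest fixed point of $\Phi$. Furthermore, $\int H\,dF_*<\infty$ and $\int c\,dF_*>0$.*

*Proof.* See the Appendix. ∎

Let $A=\min\{x:\mathcal KF_*(x)\ge\rho\}$. The test $T_*$ draws $S_0\sim F_*$. At each $n\ge1$ it stops if $S_n>A$ and continues if $S_n<A$. If $S_n=A$ it tosses an independent coin, whose fixed bias is chosen so that $\mathsf P_\infty(T_*>1)=\rho$.

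**Theorem 2.3.** *Let $\mu_0\ll\mu_\infty$, $\beta\in(0,1]$ and $\rho\in(0,1)$. For either measure, $\mathsf P_\infty(T_*>n)=\rho^n$, and every test that satisfies (2.9) obeys*
$$J(T)\ \ge\ J(T_*)=d:=\frac{\int H\,dF_*}{\int c\,dF_*}.$$
*In particular, $T_*$ is exactly min-max optimum under (1.3).*

*Proof.* Iterating $H(S_n)=c(S_n)+\kappa\ell_nH(S_{n-1})$ gives
$$H(S_n)\ge\sum_{k=0}^nc(S_k)\kappa^{n-k}\ell_{k+1}\cdots\ell_n,$$
with equality if $S_0=0$. By a change of measure, every test $T$ therefore satisfies
$$\rho^{-n}\mathsf E_\infty[H(S_n);T>n]\ \ge\ \sum_{k=0}^n\rho^{-k}\beta^{n-k}\,\mathsf E_k[c(S_k);T>n],\tag{2.11}$$
again with equality if $S_0=0$.

*Upper bound.* By construction,
$$\mathsf P_\infty(S_1\le x,T_*>1)=\min\{\rho,\mathcal KF_*(x)\}=\rho F_*(x).$$
Induction gives $\mathsf P_\infty(S_n\le x,T_*>n)=\rho^nF_*(x)$. For $T=T_*$, the Markov property turns (2.11) into
$$\int H\,dF_*\ge\sum_{j=0}^n\beta^j\,\mathsf E_0[c(S_0);T_*>j].$$
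Put $\delta(s)=\mathsf E_0[C(T_*)\mid S_0=s]$. Letting $n\to\infty$ yields $\int c\,\delta\,dF_*\le\int H\,dF_*$.

For Pollak's measure, $c\equiv1$ and $J(T_*)=\int\delta\,dF_*\le d$. For Lorden's measure, $\delta$ is nonincreasing because (2.10) is monotone in $S_0$. It is also constant on $[0,1]$, outside which $c$ vanishes. Hence $J(T_*)\le\delta(0)\le d$.

*Lower bound.* Let $T$ satisfy (2.9), with $J=J(T)<\infty$. Run (2.10) from $S_0=0$ and define
$$Z_N=\sum_{n=0}^N\rho^{-n}\mathsf P_\infty(T>n),\qquad\bar F_N(x)=\frac1{Z_N}\sum_{n=0}^N\rho^{-n}\mathsf P_\infty(S_n\le x,T>n).$$
For both measures,
$$\sum_{n\ge k}\beta^{n-k}\mathsf E_k[c(S_k);T>n]=\mathsf E_k[c(S_k)C(T-k);T>k]\le J\,\mathsf E_\infty[c(S_k);T>k].$$
Summing the equality case of (2.11) over $n\le N$ thus gives
$$\int\chi\,d\bar F_N\le0,\qquad\chi=H-Jc.\tag{2.12}$$
The function $\chi$ is continuous, piecewise linear and strictly increasing.

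For $n\ge1$ we have $\{T>n\}\subset\{T>n-1\}$, and $\ell_n$ is independent of $\mathscr F_{n-1}$. It follows that $\bar F_N\le\rho^{-1}\mathcal K\bar F_N+1/Z_N$. Together with $\bar F_N\le1$, this gives $\bar F_N\le\Phi\bar F_N+1/Z_N$. Starting from $\bar F_N\le F_0$ and applying Lemma 2.4 repeatedly, we get
$$\bar F_N\le F_j+Z_N^{-1}\sum_{i=0}^{j-1}\rho^{-i}.$$
Let $N\to\infty$ and then $j\to\infty$. Since $Z_N\to\infty$,
$$\limsup_N\bar F_N(x)\le F_*(x)\quad\text{for all }x.\tag{2.13}$$
Finally, $\int\chi\,dF=\chi(0)+\int_0^\infty\chi'(x)\{1-F(x)\}dx$. Fatou's lemma, (2.12) and (2.13) give $\int\chi\,dF_*\le0$, which is $J\ge d$. ∎

The factor $\rho$ in (2.10) is needed here too.

**Proposition 2.1.** *Suppose that under $\mathsf P_\infty$ the law of $\ell_1$ has no atoms and has support $[0,\infty)$, as for a Gaussian mean shift. Let $T^\circ$ stop when $S_n^\circ=\beta\ell_nH(S_{n-1}^\circ)$ reaches $B>0$. Let it start from a quasi-stationary distribution, with $\mathsf P_\infty(T^\circ>n)=\rho^n$. For Lorden's measure assume also $B>1$. Then $J(T^\circ)>d$.*

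*Proof.* See the Appendix. ∎

### 2.3. General Post-Change Models

The weights $\rho^{-k}$ remain useful when no scalar statistic is available. Keep the nominal observations i.i.d. with law $\mu_\infty$, and let $\Theta$ be any set of post-change models.

Under $\mathsf P_k^\theta$, the sequence $(X_{k+1},X_{k+2},\dots)$ is independent of the past and has a law that does not depend on $k$. We assume that its first $j$ terms have a density $L_j^\theta$ with respect to $\mu_\infty^{\otimes j}$, for every $j$. These terms may be dependent and nonstationary, so composite, multichannel and transient changes are all allowed.

Let $C^\theta$ be any finite nondecreasing cost with $C^\theta(0)=0$, and put
$$J^\theta(T)=\sup_k\mathsf E_k^\theta[C^\theta(T-k)\mid T>k].$$
Call $T$ *memoryless* if $\mathsf P_\infty(T>k)=\rho^k$ and, for each $\theta$, the $\mathsf P_k^\theta$-law of $T-k$ given $T>k$ does not depend on $k$.

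**Theorem 2.4.** *In this setting, for every test $T$ that satisfies (2.9) there is a memoryless test $T'$ with $J^\theta(T')\le J^\theta(T)$ for all $\theta$ simultaneously. The infimum of $\sup_\theta J^\theta$ is the same under (1.3) and under (2.9), and a memoryless test attains it.*

*Proof.* See the Appendix. ∎

## 3. EXAMPLES

For $\gamma\ne1$, integration by parts in (2.2) gives
$$d_{\rm P}=\frac{(e\gamma)^{1/\gamma}\,\Gamma(1/\gamma,1/\gamma)-1}{1-1/\gamma},$$
where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function.

For $\gamma>4$, the smallest classical CUSUM threshold that meets (1.5) is
$$B=\frac1s\log\frac{1+s}{1-s},\qquad s=\sqrt{1-4/\gamma},$$
and its delay is $B-1+e^{-B}$. This follows from (5.2) below with $\nu=1/2$. We evaluate these formulas at the two values of $\gamma$ used by Banerjee and Moustakides.

| $\gamma$ | $d_{\rm P}$ | $b$ | $d_{\rm L}$ | $J_{\rm L}$ of classical CUSUM |
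|---|---|---|---|---|
| 5 | 1.0281 | 2.0118 | 1.2647 | 1.2683 |
| 20 | 1.8945 | 3.1534 | 2.2667 | 2.2677 |

The loss of the classical CUSUM is positive but small. The price of local control is also small. With the starting points they report, Lemma 2.1 of Banerjee and Moustakides gives the lower bounds $1.008$ and $1.875$ for $J_{\rm P}$ under the mean constraint alone. In these two cases, controlling every window costs at most about 2% and 1% in delay.

For a discrete example, let $\mu_\infty$ and $\mu_0$ be exponential with rates 1 and 2, as in Polunchenko and Tartakovsky (2010). Take Pollak's measure with $\beta=1$. Under $\mathsf P_\infty$, $\ell_1$ is uniform on $[0,2]$, so every $\mathcal KF$ is linear on $[0,2\rho]$. The fixed points of $\Phi$ supported in this interval are therefore the uniform laws on $[0,A]$ with $\log(1+A)=2\rho^2$. Since $F_*$ is the largest fixed point, whenever $e^{2\rho^2}\le1+2\rho$ we obtain
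$$A=e^{2\rho^2}-1,\qquad d=\tfrac12\big(1+e^{2\rho^2}\big).$$
For $\rho=1/2$ this gives $d=1.3244$. The SRP test with the same geometric false alarm law has delay $1.3327$.

## 4. DISCUSSION

Under the mean constraint, CUSUM is exactly optimum for Lorden's measure (Moustakides, 1986; Beibel, 1996; Shiryaev, 1996). For Pollak's measure, the SRP test is optimum up to a vanishing term (Pollak, 1985; Polunchenko, 2018). Polunchenko and Tartakovsky (2010) showed by an exponential example that it need not be exactly optimum. Tajer (2026) characterizes the discrete-time optimum through an infinite-dimensional linear program, whose near-optimum rules generally have time-varying weights and boundaries.

The limitations of the mean constraint are discussed by Lai (1998), Mei (2008) and Tartakovsky (2008). Sokolov et al. (2023) argue that (1.3) is the appropriate replacement in most applications. For mean delay under such constraints, the optimality results known to us for the models considered here are asymptotic; see Pergamenchtchikov and Tartakovsky (2018). Theorems 2.1 and 2.3 give exact solutions, with a constant threshold and a time-homogeneous recursion. Theorem 2.3 also solves the detection probability problem (14) of Sokolov et al. when the duration of the change is geometric.

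The closest earlier statement is Theorem 1 of Tartakovsky et al. (2021). It concerns Lorden's version of the geometric window problem, and asserts that the CUSUM with factor $\beta$ is optimum under (1.3). Its argument passes through the weaker mean constraint. In the arXiv version it assumes $\mathsf P_\infty(\ell_1>1/\beta)=1$, which no likelihood ratio satisfies. Our optimum test has the factor $\beta\rho$, and Proposition 2.1 shows that the factor $\rho$ cannot in general be removed from it.

Several of our tools come from earlier work.

- The search for a least favorable exponential prior follows Banerjee and Moustakides (2016), and the quasi-stationary start is due to Pollak (1985).
- Inequality (1.8) and its discrete form are weighted versions of the bounds of Moustakides (1986) and Shiryaev (1996).
- Recursions with a geometric factor appear in Poor (1998). There the factor comes from the delay cost, whereas ours comes from the constraint.
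- Control limits defined as conditional quantiles are used by Margavio et al. (1995). A related stochastic ordering argument appears in Chen and Li (2023).
- Theorem 2.4 adapts the Hunt-Stein averaging argument. It uses the compactness of randomized stopping times (Baxter and Chacon, 1977), in the survival process form used by Tajer (2026).

We do not claim that the optimum tests are unique, and $T_{\rm P}$ and $T_*$ use a random start. We also do not claim optimality under the mean constraint alone. In particular, our results neither use nor decide the conjecture of Banerjee and Moustakides, which concerns that constraint.

## 5. APPENDIX

**Proof of Lemma 1.1:** A change of measure gives
$$\mathsf E_s[(T-s)^+\mid\mathscr F_s]=\mathsf E_\infty\Big[\int_s^\infty e^{u_t-u_s}\mathbf 1_{\{T>t\}}dt\,\Big|\,\mathscr F_s\Big].\tag{5.1}$$
When $R_0=0$ we have $e^{ht}R_t=\int_0^te^{hs}e^{u_t-u_s}ds$. Tonelli's theorem and (5.1) give the first inequality in (1.7). The second holds because $\mathsf P_t(T>t)=\mathsf P_\infty(T>t)$.

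The first inequality in (1.8) follows from $y_t\ge0$. For the second, note that $\zeta_s=-\bar u_s$ on the support of $d\zeta_s$. Hence $e^{\zeta_t}=1+\int_0^te^{-\bar u_s}d\zeta_s$, and
$$\int_0^\sigma e^{ht+y_t}dt=W_0+\int_0^NW_s\,d\zeta_s,\qquad W_s=e^{hs}\int_{s\wedge\sigma}^\sigma e^{u_t-u_s}dt.$$
The process $W_s$ is continuous and nonnegative. By (5.1),
$$\mathsf E_\infty[W_s\mid\mathscr F_s]\le J_{\rm L}(T)e^{hs}\mathbf 1_{\{T>s\}}.$$
For a partition $\{s_i\}$ of $[0,N]$ with mesh $\varepsilon$, it follows that
$$\mathsf E_\infty\sum_iW_{s_i}(\zeta_{s_i}-\zeta_{s_{i-1}})\le J_{\rm L}(T)e^{h\varepsilon}K_N.$$
Let $\varepsilon\to0$, apply Fatou's lemma, and add $\mathsf E_\infty[W_0]\le J_{\rm L}(T)$. ∎

**Proof of Lemma 2.1:** The semigroup $P_t$ of a killed regular one-dimensional diffusion is symmetric with respect to its speed measure $p(x)dx$ (Itô and McKean, 1965, Section 4.11). Suppose that $\varphi\ge0$ is bounded, $0<\int\varphi p\,dx<\infty$, and $P_t\varphi=e^{-\lambda t}\varphi$. Then for bounded $f$,
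$$\int(P_tf)\,\varphi p\,dx=e^{-\lambda t}\int f\,\varphi p\,dx.$$
Thus the density proportional to $\varphi p$ is quasi-stationary with rate $\lambda$.

Under $\mathsf P_\infty$, the process $R_t$ killed at $\gamma$ has speed density $p(x)=Q(x)/x^2$. Take $\varphi(x)=1-hx$. Itô's formula shows that $e^{ht}\varphi(R_t)$, stopped at $T_{\rm P}$, is a martingale. As $\varphi(\gamma)=0$, we get $P_t\varphi=e^{-ht}\varphi$. Since $\varphi p=Q'$,
$$\mathsf P_\infty(R_t\le x,\,T_{\rm P}>t)=e^{-ht}Q(x).$$
This proves the first assertion.

After the change, $R_t$ has generator $x^2f''+\{1+(2-h)x\}f'$. By (2.5) it maps $g$ to $-1$. Both $g$ and $g'$ are bounded, and $g(\gamma)=0$. Dynkin's formula therefore shows that the mean remaining time from state $x$ is $g(x)$. For every $t$ the conditional delay is consequently
$$\int_0^\gamma g\,dQ=\int_0^\gamma\omega Q\,dx=\int_0^\gamma Q(z)\Big(\frac1z-h\Big)dz=\int_0^\gamma z\,dQ(z)=d_{\rm P}.\qquad∎$$

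**Proof of Lemma 2.2:** After the change, $y_t$ has generator $f''+af'$ and is reflected at $0$. We have $\psi_{-a}''+a\psi_{-a}'=1$ and $\psi_{-a}'(0)=0$. The mean remaining time from $y$ is therefore $\psi_{-a}(b)-\psi_{-a}(y)$. It is largest at the initial state $y=0$, where it equals $\psi_{-a}(b)=d_{\rm L}$.

For (1.4) we use a factorization due to Kent (1980), and recall its proof. Consider a diffusion with generator $f''-2\nu f'$, started and reflected at $0$. Let $T$ be its hitting time of $B>0$. The solution of $f''-2\nu f'=sf$ with $f(0)=1$ and $f'(0)=0$ is
$$f_s(y)=e^{\nu y}\big\{\cosh\vartheta y-\nu\vartheta^{-1}\sinh\vartheta y\big\},\qquad\vartheta^2=\nu^2+s.$$
Itô's formula gives $\mathsf E[e^{-sT}]=1/f_s(B)$ for $s>0$.

The function $s\mapsto f_s(B)$ is entire of order $1/2$ and equals $1$ at $s=0$. At any of its zeros, integration by parts gives
$$s\int_0^B|f_s|^2e^{-2\nu y}dy=-\int_0^B|f_s'|^2e^{-2\nu y}dy.$$
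So the zeros are real and negative. Call them $-\lambda_j$, with $\lambda_1\le\lambda_2\le\cdots$. By Hadamard's theorem,
$$\mathsf E[e^{-sT}]=\prod_j(1+s/\lambda_j)^{-1},\qquad\sum_j1/\lambda_j<\infty.\tag{5.2}$$
Hence $T$ is distributed as a sum of independent exponential variables with rates $\lambda_j$.

For $T_{\rm L}$ under $\mathsf P_\infty$, take $2\nu=1+h$ and $B=b$. Then $f_{-h}(y)=(e^{hy}-he^y)/a$, or $(1-y)e^y$ if $a=0$. This vanishes at $b$, so $h$ is one of the rates. If $T'$ is the sum of the other terms, then
$$\mathsf P_\infty(T_{\rm L}>t)=\mathsf E\big[e^{-h(t-T')^+}\big].$$
Now (1.4) follows from $(t+s-T')^+\le s+(t-T')^+$. ∎

**Proof of Theorem 2.2:** Let $Y_t$ be the classical statistic, $B$ its threshold and $T$ its stopping time. We first reduce both parts to a quasi-stationary start with positive density and rate $h'\le h$.

In (a) this holds with $h'=h$. In (b), apply (5.2) with $\nu=1/2$. Condition (1.5) forces $\lambda_1\le h$. The first eigenfunction is positive on $[0,B)$, so the proof of Lemma 2.1 gives a quasi-stationary density with rate $h'=\lambda_1$. Starting from this density does not increase $J_{\rm L}$, because the delay is largest from state $0$.

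Alongside $Y_t$, run $R_t$ in case (a) and $y_t$ in case (b), each from $0$. Suppose that the delay of $T$ is at most $d_{\rm P}$, respectively $d_{\rm L}$. Lemmas 1.1 and 2.3, with $N\to\infty$, give
$$\mathsf E_\infty[e^{hT}v(R_T)]<\infty,\qquad\text{respectively}\qquad\mathsf E_\infty[e^{hT}V(y_T)]<\infty.\tag{5.3}$$

For $0<\eta<B$ and $M>0$, consider the disjoint events
$$\mathcal E_n=\{n+M<T\le n+M+1,\ \ Y_t\ge B-\eta\text{ on }[n,T]\},\qquad n=0,1,\dots$$
Started inside $(B-\eta,B)$, the nondegenerate diffusion $Y_t$ exits through $B$ during any prescribed time interval with positive probability. Hence $\mathsf P_\infty(\mathcal E_0)>0$. By quasi-stationarity, $\mathsf P_\infty(\mathcal E_n)=e^{-h'n}\mathsf P_\infty(\mathcal E_0)$.

In case (a), the ratio $x_t=R_t/Y_t$ lies in $[0,1]$ and satisfies $dx_t/dt=(1-x_t)/Y_t-hx_t$. On $\mathcal E_n$ this gives
$$R_T\le\frac{B}{1+h(B-\eta)}+Be^{-hM}.$$
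Since $B/(1+hB)<\gamma$, the right side is less than $\gamma$ for small $\eta$ and large $M$.

In case (b), $u_T-u_s\le Y_T-Y_s$ for $s\le T$. On $\mathcal E_n$ this gives
$$y_T=\max_{s\le T}\{u_T-u_s-h(T-s)\}\le\max(\eta,B-hM).$$
The right side is less than $b$ for small $\eta$ and large $M$.

Thus $v(R_T)$, respectively $V(y_T)$, is at least some fixed $\varepsilon>0$ on every $\mathcal E_n$. The expectation in (5.3) is then at least $\varepsilon\,\mathsf P_\infty(\mathcal E_0)\sum_ne^{(h-h')n}=\infty$, a contradiction. In (a) both tests have constant conditional delay, so the strict inequality holds at every change-time. ∎

**Proof of Lemma 2.4:** Given $\ell_1$, the set $\{s:\kappa\ell_1H(s)\le x\}$ is empty, of the form $[0,s_0]$, or all of $[0,\infty)$. Therefore $F\le G+\varepsilon$ implies $\mathcal KF\le\mathcal KG+\varepsilon$, which proves the first assertion. In particular $\Phi$ is monotone, so $F_j$ decreases and stays above every fixed point.

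Since $\Phi F\ge\mathcal KF$, we have
$$\int s\,dF_{j+1}\le\kappa\int H\,dF_j\le\kappa\Big(1+\int s\,dF_j\Big).$$
All these means are thus at most $\kappa/(1-\kappa)$. The limit $F_*$ is right-continuous, being a decreasing limit of distribution functions, and the bound shows that it is proper and has finite mean.

Bounded convergence gives $\mathcal KF_j\to\mathcal KF_*$, so $\Phi F_*=F_*$. Finally, $\int s\,dF_*\le\kappa\int H\,dF_*$, whence $\int c\,dF_*\ge(1-\kappa)\int H\,dF_*>0$. ∎

**Proof of Proposition 2.1:** Suppose that $J(T^\circ)=d$. Run (2.10) from $S_0=0$, so that $S_n\le S_n^\circ$. Average the $\mathsf P_\infty$-laws of $(S_n^\circ,S_n)$ given $T^\circ>n$ over $n\le N$. These averages live on $[0,B]^2$, so they have a weak limit point $\pi$.

By (2.13) and (2.12), the second marginal $\bar F$ of $\pi$ satisfies $\bar F\le F_*$ and $\int\chi\,d\bar F\le0=\int\chi\,dF_*$. Since $\chi$ is strictly increasing, $\bar F=F_*$.

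Draw $(S^\circ,S)\sim\pi$, and let $(\tilde S^\circ,\tilde S)$ be the pair after one nominal observation. As $\ell_1$ has no atoms, the killed transition kernel preserves continuous functions. Passing to the limit in the averages shows that the law of $(\tilde S^\circ,\tilde S)$, restricted to $\{\tilde S^\circ<B\}$, is $\rho\pi$. Hence $\{\tilde S^\circ<B\}\subset\{\tilde S\le A\}$ almost surely. Both events have probability $\rho$, so they coincide.

Since $\ell_1$ has full support, this forces $H(S)=\eta H(S^\circ)$ almost surely, where $\eta=A/(\rho B)$. Then $\tilde S=\rho\eta\tilde S^\circ$, so $\pi$ is carried by the line $S=\rho\eta S^\circ$. The first marginal of $\pi$ has support $[0,B]$, and therefore
$$H(\rho\eta s)=\eta H(s)\quad\text{for all }s\in[0,B].$$
Taking $s=0$ gives $\eta=1$. Taking $s=B$ then gives $H(\rho B)=H(B)$, which is false under our assumptions. ∎

**Proof of Theorem 2.4:** Represent a test by the functions
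$$q_j(x_1,\dots,x_j)=\mathsf P(T>j\mid X_1=x_1,\dots,X_j=x_j),$$
where the probability is over $U$. These satisfy $1=q_0\ge q_1\ge\cdots\ge0$. Conversely, each such sequence is realized by $T=\inf\{j\ge1:q_j\le U\}$. The set $\mathcal Q$ of these sequences is compact in the product of the weak\* topologies of $L^\infty(\mu_\infty^{\otimes j})$.

The cost for a change at time zero is
$$\mathcal R^\theta(q)=\sum_{j\ge0}\{C^\theta(j+1)-C^\theta(j)\}\,\mathsf E_\infty[L_j^\theta q_j],$$
with $L_0^\theta=1$. It is lower semicontinuous on $\mathcal Q$. Define the weak\*-continuous shift
$$(\mathcal Gq)_j(x_1,\dots,x_j)=\int q_{j+1}(x,x_1,\dots,x_j)\,\mu_\infty(dx).$$
Then
$$\mathsf P_k^\theta(T>k+j)=\mathsf E_\infty[L_j^\theta(\mathcal G^kq)_j],\qquad0\le(\mathcal G^kq)_j\le(\mathcal G^kq)_0=\mathsf P_\infty(T>k).\tag{5.4}$$
In particular, $\mathcal Gq=\rho q$ implies that the test is memoryless.

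Let $T$ satisfy (2.9), and put $s_n=\rho^{-n}\mathsf P_\infty(T>n)$. We may assume that $s_n\le1$. To see this, replace $T$ by its minimum with an independent time that exceeds $n$ with probability $1/\max_{k\le n}s_k$. No $J^\theta$ increases, and $s_n$ becomes $s_n/\max_{k\le n}s_k$. The series still diverges, because either the running maximum is bounded or infinitely many new terms equal one.

Now let
$$q^N=\frac1{Z_N}\sum_{k=0}^N\rho^{-k}\mathcal G^kq\in\mathcal Q,\qquad Z_N=\sum_{k=0}^Ns_k.$$
By (5.4), $\mathcal R^\theta(q^N)$ is a weighted average of the conditional costs of $T$. It is therefore at most $J^\theta(T)$. Moreover,
$$\rho^{-1}\mathcal Gq^N-q^N=Z_N^{-1}\big(\rho^{-N-1}\mathcal G^{N+1}q-q\big),$$
and each coordinate of the right side is at most $1/Z_N\to0$ in absolute value. Any cluster point $q'$ of $\{q^N\}$ thus satisfies $\mathcal Gq'=\rho q'$ and $\mathcal R^\theta(q')\le J^\theta(T)$ for all $\theta$. It defines the required test $T'$.

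Finally, the lower semicontinuous function $\sup_\theta\mathcal R^\theta$ attains its minimum on the nonempty compact set $\{q\in\mathcal Q:\mathcal Gq=\rho q\}$. The minimizer is memoryless and satisfies (1.3). By the first part, it is optimum under (2.9). ∎
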